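\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bo}{\boldsymbol{0}}
\newcommand{\runin}[1]{\smallskip\noindent\textit{\textbf{#1}}}

\title{Margin vs.\ Counterfactual Probability: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\eps$-\textit{valid counterfactual probability} ($\eps$-VCP) measures how often a small random perturbation changes a classifier's prediction. Veglianti, Giorgi, Silvestri, and Tolomei related it to the geometric margin through an exact formula and a local expansion. We derive both from a single one-dimensional integral, without quoting a cap-volume formula or expanding a series, and obtain an explicit error bound. A second short argument proves the monotonicity and convexity on which their trade-off rests. Three of the original statements need repair: the constant in the expansion must be doubled, curved boundaries and non-uniform densities contribute further factors, and convexity fails in dimension two. We prove the corrected statements in full.
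\end{abstract}

\section{Introduction}
\label{sec:intro}
A natural way to explain a prediction is to exhibit a nearby input on which the model decides differently, called a \textit{counterfactual example} \citep{wachter}. Such inputs should be plentiful when the decision boundary runs close to the data, as it often does for an overfitted model.

\citet{veglianti}, hereafter VGST, make this quantitative. Their main result expresses the $\eps$-VCP of a point through its margin $\gamma$. For a linear model, the $\eps$-VCP is the mass of a spherical cap (their Theorem~4.1), which equals an explicit function $g(\gamma)$ under uniform perturbations (their Theorem~4.2). The expansion of $g$ as $\eps\downarrow\gamma$ is then offered as a local formula for non-linear models (their Theorem~4.3). Finally, convexity and monotonicity of $g$ are used to pass to a whole training set.

Their derivation has four stages: an angular description of the cap, the volume formula of \citet{li}, a quotient of asymptotic expansions involving the incomplete Beta function, and a comparison of two terms of opposite sign in $g'$. The last stage is argued at the endpoints and supported by plots in between, and convexity is asserted without proof.

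Our proof postpones the evaluation of the integral. Left as an integral, the cap volume can be estimated by inspection. This gives the following:
\begin{itemize}
\item[$(i)$] One short, self-contained proof of the cap identity, the exact formula, and the expansion (Theorem~\ref{thm:main}). Two inequalities, valid for all $0<\gamma<\eps$, replace the asymptotic calculation. They show that the printed constant is too small by a factor of two.
\item[$(ii)$] The correct local formula for smooth curved boundaries and non-uniform densities (Theorem~\ref{thm:curved}). Read literally, Theorem~4.3 of VGST is false in that generality even after the constant is fixed.
\item[$(iii)$] A complete proof that $g$ is decreasing and convex in dimension at least three, from one first derivative (Theorem~\ref{thm:shape}).
\end{itemize}

Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:background} fixes notation. The results appear in Section~\ref{sec:theory}, and Section~\ref{sec:examples} shows by example that the corrections are necessary. Sections~\ref{sec:limitations} and~\ref{sec:conclusion} discuss scope and conclude.

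\section{Related Work}
\label{sec:related}
\runin{Counterfactuals and Random Perturbations.}
\citet{giorgi} use a version of the $\eps$-VCP normalized by a ball to motivate a regularizer. The version normalized by a shell, and the formula for $g$, come from VGST, whose proof is the only earlier one we know of. Bounds relating the margin to robustness under random noise were obtained by \citet{fawzi} and \citet{franceschi}.

\runin{Caps and Curvature.}
Computing a cap by slicing is classical, and it also underlies the formula of \citet{li}. Two-sided estimates for cap volumes are well known too (e.g., see \citealp[Lemma~2.1]{besau}), as is sampling a radial distribution by inverting the law of its radius \citep{devroye}. The determinant in Theorem~\ref{thm:curved} is the counterpart of the curvature correction that \citet{breitung} found for Gaussian failure probabilities. We claim none of these techniques, and no theorem from these works is used below. What we add is the direct estimate of the cap-to-shell ratio and the concavity argument in Theorem~\ref{thm:shape}.

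\section{Background and Preliminaries}
\label{sec:background}
Let $h:\R^n\to\R$ be a continuous score. The classifier $f$ predicts $1$ where $h\geq0$ and $0$ elsewhere. We call it \textit{linear} if $h$ is affine and non-constant. Norms are Euclidean, and $V$ denotes volume.

\begin{definition}[Geometric Margin]
The margin $\gamma$ of an input $\bx$ is its distance from the decision boundary $\{h=0\}$. We consider inputs with $0<\gamma<\infty$.
\end{definition}

\begin{definition}[$\eps$-VCP]
For $\eps>\gamma$, let $\br$ have a density $q$ on the shell $\mathcal S=\{\br:\gamma\leq\|\br\|<\eps\}$. The $\eps$-VCP of $\bx$ is
\[
p^\eps=\Prob[f(\bx+\br)\neq f(\bx)].
\]
For $\eps\leq\gamma$, we set $p^\eps=0$.
\end{definition}

After a rigid motion, $\bx=\bo$ and a closest boundary point is $\bar\bx=(\bo,\gamma)$, in coordinates $\br=(\by,s)\in\R^{n-1}\times\R$. Let $\omega$ be the volume of the unit ball of $\R^{n-1}$, with $\omega=1$ if $n=1$. Its value will cancel. We abbreviate
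\[
\delta=\eps-\gamma,\qquad a=\frac{n-1}{2},\qquad
B=\int_0^1\frac{v^a\,\mathrm dv}{\sqrt{1-v}},\qquad
I(x)=\frac1B\int_0^x\frac{v^a\,\mathrm dv}{\sqrt{1-v}}.
\]
By definition, $B$ is the Beta value $B(\frac{n+1}2,\frac12)$ and $I(x)$ is the regularized incomplete Beta function $I(x;\frac{n+1}2,\frac12)$. Lastly, put
\[
K=\frac{2^a}{n(a+1)B}=\frac{2^{(n+1)/2}}{n(n+1)B}.
\]

\section{The Impact of the Margin on Counterfactual Probability}
\label{sec:theory}

\subsection{Intuition}
A linear model reacts only to the height $s$ of a perturbation, so the problem is one-dimensional. The slice of the $\eps$-ball at height $s$ has volume proportional to $(\eps-s)^a(\eps+s)^a$. The first factor integrates exactly, and the second is almost constant on a thin cap.

\subsection{Linking the $\eps$-VCP to the Margin}

\subsubsection{Case 1: Linear Models}

\begin{theorem}[$\eps$-VCP for Linear Models]
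\label{thm:main}
Let $f$ be linear, $n\geq1$, and $0<\gamma<\eps$. For every density $q$ on $\mathcal S$, we have $p^\eps=\int_{\mathcal C}q$, where $\mathcal C=\{\br:\|\br\|<\eps,\ s\geq\gamma\}$. If $q$ is uniform, then
\begin{equation}
\label{eq:exact}
p^\eps=g(\gamma):=\frac12\,\frac{\eps^n}{\eps^n-\gamma^n}\,I\Big(1-\frac{\gamma^2}{\eps^2}\Big),
\end{equation}
and
\begin{equation}
\label{eq:bounds}
\Big(\frac\gamma\eps\Big)^{n-1}K\Big(\frac\delta\gamma\Big)^{a}\;\leq\;p^\eps\;\leq\;K\Big(\frac\delta\gamma\Big)^{a}.
\end{equation}
In particular,
\begin{equation}
\label{eq:expansion}
p^\eps=K(\delta/\gamma)^{\frac{n-1}2}+\mathcal O\big(\delta^{\frac{n+1}2}\big),
\end{equation}
with an error of at most $(n-1)K(\delta/\gamma)^{\frac{n+1}2}$.
\end{theorem}

\begin{proof}
The boundary is the hyperplane $s=\gamma$. The label changes above it and not below it, so $p^\eps=\int_{\mathcal C}q$.

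The slice of $\mathcal C$ at height $s$ is an $(n-1)$-ball of radius $\sqrt{\eps^2-s^2}$. Substituting $v=1-s^2/\eps^2$ gives
\begin{equation}
\label{eq:slice}
V(\mathcal C)=\omega\int_\gamma^\eps(\eps-s)^a(\eps+s)^a\,\mathrm ds
=\tfrac12\,\omega B\eps^n\,I\Big(1-\frac{\gamma^2}{\eps^2}\Big).
\end{equation}
The same computation at $\gamma=0$ shows that a ball of any radius $\eps$ has volume $\omega B\eps^n$. Hence $V(\mathcal S)=\omega B(\eps^n-\gamma^n)$. Since $\mathcal C\subseteq\mathcal S$, uniform $q$ gives $p^\eps=V(\mathcal C)/V(\mathcal S)$, which is \eqref{eq:exact}.

In the integral, $2\gamma\leq\eps+s\leq2\eps$. In $\eps^n-\gamma^n=\delta\sum_{k=0}^{n-1}\eps^k\gamma^{n-1-k}$, the $n$ summands have geometric mean $(\eps\gamma)^a$ and maximum $\eps^{2a}$, and their arithmetic mean lies between the two. Thus
\[
(2\gamma)^a\leq\frac{(a+1)V(\mathcal C)}{\omega\,\delta^{a+1}}\leq(2\eps)^a,
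\qquad
(\eps\gamma)^a\leq\frac{V(\mathcal S)}{\omega Bn\delta}\leq\eps^{2a}.
\]
Dividing gives \eqref{eq:bounds}. The error bound follows from $1-(\gamma/\eps)^{n-1}\leq(n-1)\delta/\eps\leq(n-1)\delta/\gamma$.
\end{proof}

\runin{Remark \#1:}
The first two assertions are Theorems~4.1 and~4.2 of VGST. Their proof of Theorem~4.3 replaces the boundary by its tangent hyperplane and the density by a constant, and then expands \eqref{eq:exact}. Under those same assumptions, \eqref{eq:expansion} is their Theorem~4.3 with the correct constant. They print $K/2$, having lost a factor of two in the last line of their Appendix~A.1.

\subsubsection{Case 2: Non-Linear Models}
Theorem~\ref{thm:main} applies unchanged to any classifier that agrees with a linear one on the $\eps$-ball. In general, however, both replacements in Remark~\#1 alter the leading term. The next result says by how much. It is needed only to go beyond the flat, uniform setting in which VGST compute.

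Suppose that $\bar\bx$ is the only closest boundary point, and that $h$ is $C^4$ near $\bar\bx$ with $\nabla h(\bar\bx)\neq\bo$. By minimality of $\|\bar\bx\|$, this gradient is vertical. The boundary is therefore locally a $C^4$ graph $s=\psi(\by)$ with $\psi(\bo)=\gamma$ and $\nabla\psi(\bo)=\bo$. Minimality also makes $M=\mathrm{Id}+\gamma\nabla^2\psi(\bo)$ positive semidefinite.

\begin{theorem}[Local $\eps$-VCP for Non-Linear Models]
\label{thm:curved}
In this setting, let $n\geq2$ and $\det M>0$. Let $q$ be proportional on $\mathcal S$ to a fixed positive $C^2$ function $w$ on $\R^n$, and let $\bar w$ be the mean of $w$ over the sphere $\|\br\|=\gamma$. Then, as $\delta\downarrow0$,
\[
p^\eps=\frac{w(\bar\bx)}{\bar w\sqrt{\det M}}\;K(\delta/\gamma)^{\frac{n-1}2}+\mathcal O\big(\delta^{\frac{n+1}2}\big).
\]
\end{theorem}
The proof, given in Appendix~\ref{app:curved}, integrates along vertical segments.

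\subsection{From Single Margins to the Average Margin}
Fix $\eps$, and extend $g$ by $g(\gamma)=0$ for $\gamma\geq\eps$. Differentiating \eqref{eq:exact} produces competing terms, because the cap and the shell both shrink as $\gamma$ grows. We avoid this by sampling all shells with the same random variables.

\begin{theorem}[Monotonicity and Convexity]
\label{thm:shape}
For $n\geq2$, the function $g$ is strictly decreasing on $(0,\eps)$. For $n\geq3$, it is convex on $(0,\infty)$. Consequently, for $n\geq3$, a linear classifier, and uniform perturbations, inputs with margins $\gamma_1,\dots,\gamma_m$ of mean $\bar\gamma$ have average $\eps$-VCP
\begin{equation}
\label{eq:jensen}
\bar p^{\,\eps}=\frac1m\sum_{i=1}^m g(\gamma_i)\geq g(\bar\gamma).
\end{equation}
\end{theorem}

\begin{proof}
Rescale so that $\eps=1$. A uniform point of $\mathcal S$ is $R\boldsymbol\Theta$, where $\boldsymbol\Theta$ is uniform on the unit sphere and, independently, $R^n$ is uniform on $(\gamma^n,1)$. Write $R^n=U+(1-U)\gamma^n$ with $U$ uniform on $(0,1)$, and put $H(z)=\Prob[\Theta_n>z]$. The label changes when $\Theta_n>\gamma/R$, so
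\[
g(\gamma)=\E\big[H(z_U(\gamma))\big],\qquad
z_u(\gamma)=\frac{\gamma}{(u+(1-u)\gamma^n)^{1/n}}.
\]
For $0<u<1$, the derivative
\[
z_u'(\gamma)=u\,\big(u+(1-u)\gamma^n\big)^{-1-1/n}
\]
is positive and decreasing, so $z_u$ is strictly increasing and concave on $(0,\infty)$. As $z_u(1)=1$, the formula for $g$ also holds for $\gamma\geq1$, where both sides vanish.

For $n\geq2$, the coordinate $\Theta_n$ has density proportional to $(1-z^2)^{(n-3)/2}$ on $(-1,1)$. Indeed, the sphere's section at height $z$ is an $(n-2)$-sphere of radius $\sqrt{1-z^2}$, and arc length along a meridian is $\mathrm dz/\sqrt{1-z^2}$. This density is positive, so $H$, and with it $g$, strictly decreases on $(0,1)$.

For $n\geq3$, the density is non-increasing on $[0,\infty)$, so $H$ is convex there. A non-increasing convex function of a concave function is convex, and expectation preserves convexity. Hence $g$ is convex, and \eqref{eq:jensen} is Jensen's inequality.
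\end{proof}

\runin{Remark \#2:}
For $n=1$, we have $g\equiv\frac12$ on $(0,\eps)$, so strict monotonicity requires $n\geq2$.

\section{Assessment on Exact Examples}
\label{sec:examples}
\runin{The Constant.}
For $n=3$, we have $B=4/3$ and $K=1/4$. The integrand in \eqref{eq:slice} is a polynomial, and
\begin{equation}
\label{eq:three}
g(\gamma)=\frac{\delta\,(2\eps+\gamma)}{4(\eps^2+\eps\gamma+\gamma^2)}=\frac{\delta}{4\gamma}+\mathcal O(\delta^2).
\end{equation}
This agrees with \eqref{eq:expansion}, whereas Theorem~4.3 of VGST gives $\delta/(8\gamma)$.

\runin{Curvature and Density.}
For $n\geq2$ and $\kappa\geq0$, the scores $h(\by,s)=s-\gamma-\frac\kappa2\|\by\|^2$ all have the same margin and the same tangent hyperplane. Under uniform perturbations, Theorem~\ref{thm:curved} gives the leading term $(1+\gamma\kappa)^{-a}K(\delta/\gamma)^a$. No constant depending only on $n$ and $\gamma$ can therefore serve for all non-linear models. A hypothesis on $q$ is also necessary, since a density supported in the cap gives $p^\eps=1$ for a linear model.

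\runin{Dimension Two.}
Take $n=2$, $\eps=1$, and margins $1-d$ and $1-3d$. As $d\downarrow0$, \eqref{eq:bounds} gives $\bar p^{\,\eps}\sim\frac{1+\sqrt3}2K\sqrt d$ and $g(\bar\gamma)\sim\sqrt2\,K\sqrt d$. Since $\frac{1+\sqrt3}2<\sqrt2$, inequality \eqref{eq:jensen} fails for small $d$.

\section{Limitations and Future Work}
\label{sec:limitations}
First, a smaller average margin raises the lower bound in \eqref{eq:jensen}, but it need not raise $\bar p^{\,\eps}$ itself. By \eqref{eq:three} with $\eps=1$, the margins $(0.1,0.95)$ give $\bar p^{\,\eps}>0.21$, while the margins $(0.5,0.5)$ have a smaller mean and give $5/28<0.18$.

Second, the results are geometric. That overfitting reduces margins is a separate premise, which VGST take from the literature and which we do not examine.

Finally, Theorem~\ref{thm:curved} assumes a unique, smooth, non-degenerate closest point. Corners, such as those of ReLU networks, would need their own analysis.

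\section{Conclusion}
\label{sec:conclusion}
One slicing integral yields the exact $\eps$-VCP of a linear model, and bounding one factor of its integrand leads to the local expansion with an explicit error. Sampling every shell with the same random variables then gives monotonicity and convexity. With the corrections above, the link that VGST draw between margins and counterfactual probability has a short and complete proof.

\begin{thebibliography}{9}
\bibitem[Besau and Werner(2023)]{besau}
F.~Besau and E.~M. Werner. Floating bodies and duality in spaces of constant curvature. arXiv:2311.03070, 2023.

\bibitem[Breitung(1984)]{breitung}
K.~Breitung. Asymptotic approximations for multinormal integrals. \textit{Journal of Engineering Mechanics}, 110(3):357--366, 1984.

\bibitem[Devroye(1986)]{devroye}
L.~Devroye. \textit{Non-Uniform Random Variate Generation}. Springer, 1986.

\bibitem[Fawzi et~al.(2016)]{fawzi}
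A.~Fawzi, S.-M. Moosavi-Dezfooli, and P.~Frossard. Robustness of classifiers: from adversarial to random noise. In \textit{NeurIPS}, 2016. arXiv:1608.08967.

\bibitem[Franceschi et~al.(2018)]{franceschi}
J.-Y. Franceschi, A.~Fawzi, and O.~Fawzi. Robustness of classifiers to uniform $\ell_p$ and Gaussian noise. In \textit{AISTATS}, 2018. arXiv:1802.07971.

\bibitem[Giorgi et~al.(2025)]{giorgi}
F.~Giorgi, F.~Veglianti, F.~Silvestri, and G.~Tolomei. Countering overfitting with counterfactual examples. arXiv:2502.09193, 2025.

\bibitem[Li(2011)]{li}
S.~Li. Concise formulas for the area and volume of a hyperspherical cap. \textit{Asian Journal of Mathematics and Statistics}, 4(1):66--70, 2011.

\bibitem[Veglianti et~al.(2025)]{veglianti}
F.~Veglianti, F.~Giorgi, F.~Silvestri, and G.~Tolomei. Generalizability vs.\ counterfactual explainability trade-off. arXiv:2505.23225, 2025.

\bibitem[Wachter et~al.(2018)]{wachter}
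S.~Wachter, B.~Mittelstadt, and C.~Russell. Counterfactual explanations without opening the black box: Automated decisions and the GDPR. \textit{Harvard Journal of Law \& Technology}, 31(2):841--887, 2018.
\end{thebibliography}

\appendix
\section{Technical Appendix}
\subsection{Full Proof of Theorem~\ref{thm:curved}}
\label{app:curved}
\begin{proof}
Put $\eta=\eps^2-\gamma^2$ and $t_+=\max(t,0)$. Implied constants may depend on $n$, $h$, and $w$, but not on $\eps$ or $\by$.

\runin{Localization.}
Every counterfactual lies in the closed set $\{\br:h(\br)h(\bo)\leq0\}$, which meets the closed $\gamma$-ball only at $\bar\bx$. By compactness, the counterfactuals in $\mathcal S$ lie in any prescribed neighborhood of $\bar\bx$ once $\delta$ is small. Near $\bar\bx$, the label changes above the graph of $\psi$ and not below it. Taylor's theorem gives
\[
D(\by):=\|\by\|^2+\psi(\by)^2-\gamma^2=Q(\by)+T(\by)+\mathcal O(\|\by\|^4),
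\]
where $Q(\by)=\by^{\top}M\by$ is positive definite and $T$ is a cubic form. Choose the neighborhood so that $\psi>0$ and $D\geq Q/2$ on it.

Up to endpoints, the counterfactuals over $\by$ form the segment $\psi(\by)<s<\sqrt{\eps^2-\|\by\|^2}$. It is non-empty only if $D(\by)<\eta$, which forces $\by\in E:=\{Q\leq2\eta\}$. A linear change of variables gives
\begin{equation}
\label{eq:ellipsoid}
V(\{Q\leq t\})=\omega\,t^a/\sqrt{\det M}\qquad(t\geq0).
\end{equation}
In particular, $V(E)=\mathcal O(\eta^a)$.

\runin{One Segment.}
On $E$, we have $\|\by\|=\mathcal O(\eta^{1/2})$, so both endpoints are $\gamma+\mathcal O(\eta)$. Their squares differ by $\eta-D$, so the segment has length $(\eta-D)_+/(2\gamma+\mathcal O(\eta))$. Along it, $w=w(\bar\bx)+L(\by)+\mathcal O(\eta)$ for a fixed linear form $L$. Write $u=\eta-Q(\by)$. Since $|u|\leq\eta$, $L=\mathcal O(\eta^{1/2})$, and $T=\mathcal O(\eta^{3/2})$, the integral of $w$ along the segment is
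\[
\frac{w(\bar\bx)\,(u-T)_++L\,u_+}{2\gamma}+\mathcal O(\eta^2).
\]

\runin{Integration.}
Under $\by\mapsto-\by$, the set $E$ and the function $u$ are unchanged, while $L$ and $T$ change sign. Hence $\int_E L\,u_+=0$, and
\[
\int_E(u-T)_+=\frac12\int_E\big[(u-T)_++(u+T)_+\big]=\int_Eu_++\frac12\int_E(|T|-|u|)_+.
\]
The last integrand is $\mathcal O(\eta^{3/2})$ and vanishes unless $|Q-\eta|\leq C\eta^{3/2}$, for a constant $C$. By \eqref{eq:ellipsoid}, that set has volume $\mathcal O(\eta^{a+1/2})$, so the last integral is $\mathcal O(\eta^{a+2})$. Moreover, $\int_Eu_+=\int_0^\eta V(\{Q\leq t\})\,\mathrm dt$. Using \eqref{eq:ellipsoid} and $\eta=2\gamma\delta+\delta^2$, the integral of $w$ over all counterfactuals in $\mathcal S$ is therefore
\[
\frac{w(\bar\bx)\,\omega\,\eta^{a+1}}{2\gamma(a+1)\sqrt{\det M}}+\mathcal O(\eta^{a+2})
=\frac{w(\bar\bx)\,\omega\,(2\gamma)^a\delta^{a+1}}{(a+1)\sqrt{\det M}}\,\big(1+\mathcal O(\delta)\big).
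\]
In polar coordinates,
\[
\int_{\mathcal S}w=\big(\bar w+\mathcal O(\delta)\big)V(\mathcal S)=\bar w\,\omega Bn\gamma^{2a}\delta\,\big(1+\mathcal O(\delta)\big).
\]
The quotient of the last two displays is $p^\eps$, which proves the theorem.
\end{proof}

\end{document}
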